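# Gradient Directions Suffice for Optimal Acceleration: A Three-Term Subspace Method for Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** A subspace gradient method is proposed whose steps lie in the span of the current gradient, the previous step and the previous gradient. Each iteration asks for the direction of one (sub)gradient, and neither function values nor gradient norms are used. Let $f$ be convex with an $L$-Lipschitz gradient. Given a budget $N$ and a bound $R$ on the distance to a minimizer, the method returns a point with error $O(LR^2/N^2)$. The same iteration attains the optimal order for Hölder smooth and for nonsmooth Lipschitz convex functions. A restarted version needs no problem constants. It uses $O(\sqrt{L/\mu}\,\log(1/\varepsilon))$ directions when $f$ is also $\mu$-strongly convex, and it matches the classical bounds whenever the gradient is Hölder continuous with a positive exponent and a Hölder error bound holds. Both statements hold up to an additive logarithm of the initial scale. The iterates do not change when $f$ is replaced by an increasing function of $f$. The absolute constants are large, and no numerical experiments are reported.

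**Keywords:** subspace method; normalized gradient; acceleration; oracle complexity; image restoration

## 1. Introduction

Conjugate gradient methods solve the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1}$$

by combining the current gradient $g_{k+1}$ with the last step $s_k$. Yuan and Stoer [1] chose this combination by minimizing a quadratic model on the plane of the two vectors. Andrei [2] added a third vector, and Dai and Kou [3] estimated the unknown curvature by Barzilai–Borwein quotients. Huo, Wu, Xia and Yao [4] work on

$$\Omega_{k+1}=\mathrm{Span}\{g_{k+1},\,s_k,\,g_k\}. \tag{2}$$

They build their model from gradients and function values and adjust it by feedback. They obtain global convergence and, for uniformly convex functions, an R-linear rate with an unspecified factor.

The question behind this line of work is what must be known about $f$ to choose the three coefficients well. The usual response has been a more accurate model. Accuracy alone does not give acceleration, however. Kuruzov, Dorofeev and Gasnikov [5] showed that even exact minimization over a fixed window of gradients and steps, such as (2), can need order $(L/\mu)\log(1/\varepsilon)$ iterations.

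We start from the observation that the subspace (2) depends only on the *directions* of the gradients, and we prove that the coefficients need nothing more. Let $f$ be convex with a minimizer, and let its linearization error at distance $t$ be at most $\omega(t)$, as in Assumption 2.

- Given $N$ and a bound $R$ on the distance from $x_0$ to a minimizer, $N$ steps in (2), with one direction query each, give $f(x_N)-f^*\le 170\,N\,\omega(16R/N^{3/2})$ (Theorem 1). The method does not know $\omega$.
- If $\omega(t)=Ht^{1+\nu}$ with $0<\nu\le1$ and a Hölder error bound holds, a restarted version with no problem constants attains the complexity orders of Nemirovskii and Nesterov [6] (see also [7]), up to an additive logarithm (Theorem 2). Its steps leave (2) only between runs.

For $\omega(t)=Ht^{1+\nu}$ with $0\le\nu\le1$, the first bound has order $HR^{1+\nu}N^{-(1+3\nu)/2}$. In high dimension no deterministic method improves this order, or the order $\sqrt{L/\mu}\log(1/\varepsilon)$, even with function values and full gradients [6,8,9]. On these classes, function values and gradient norms are therefore worth at most a constant factor.

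The closest earlier results fall into three groups.

The first group uses the same information as we do but is not accelerated. For the normalized subgradient method, the best of $N$ iterates has error at most $\omega(R/\sqrt N)$ [9–11]. This is of order $LR^2/N$ in the smooth case.

The second group is accelerated but uses the full first-order oracle. It includes the conjugate gradient hybrid of Karimi and Vavasis [12], Nesterov's universal method [13], and the parameter-free methods of Lan, Ouyang and Zhang [14], Wu and Grimmer [15], Jiang, Tang and Zhang [16], and Kuruzov et al. [17]. Some of these also treat composite problems or nonsmooth growth conditions, which we do not.

The third group depends only on level sets but solves auxiliary problems. Exact minimization over the span of all past gradients is optimal [18]. Lobanov, Gasnikov and Krasnov [19] accelerate a comparison-based coordinate method using line searches and a known strong convexity constant.

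We know of no earlier method that attains the optimal accelerated order in the number of direction queries.

Several ingredients are borrowed. The two sequences below have the form used by Auslender and Teboulle [20]. The auxiliary point is reflected as in Motzkin and Schoenberg [21], and the shortened steps resemble Wolfe's null steps [22]. The restart scheme follows the guess-and-check idea of [14,16] and uses a distance test similar to that of Carmon and Hinder [23].

Section 2 describes the oracle and the assumptions. Section 3 presents the method and its analysis. Section 4 applies the results to image restoration, and Section 5 concludes.

## 2. Preliminary

Norms are Euclidean. We write $X^*$ for the set of minimizers and $f^*$ for the minimum value.

**Assumption 1.** The function $f:\mathbb R^n\to\mathbb R$ is convex and $X^*\ne\emptyset$.

**Assumption 2.** There is a nondecreasing function $\omega$, positive on $(0,\infty)$ and with $\omega(t)/t^2$ nonincreasing, such that

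$$f(y)\le f(x)+g^T(y-x)+\omega(\|y-x\|)\qquad\text{for all }x,y\text{ and all }g\in\partial f(x). \tag{3}$$

One may take $\omega(t)=Lt^2/2$ for an $L$-Lipschitz gradient, $\omega(t)=Ht^{1+\nu}$ for a $\nu$-Hölder gradient with constant $H$, and $\omega(t)=2Mt$ for an $M$-Lipschitz function. Sums of such terms are allowed. We repeatedly use

$$\omega(ct)\le\max\{1,c^2\}\,\omega(t),\qquad f(x)-f^*\le\omega(\mathrm{dist}(x,X^*)). \tag{4}$$

The second inequality is (3) at the nearest minimizer, with $g=0$.

At a query point $z$, the *direction oracle* picks some $g(z)\in\partial f(z)$ and returns only

$$u(z)=g(z)/\|g(z)\|.$$

If $g(z)=0$, it reports that $z$ is optimal and the method stops. We assume from now on that this does not happen.

Suppose that $f$ is differentiable and $F=h\circ f$, where $h$ is increasing and $h'>0$ on $(f^*,\infty)$. Then $\nabla F/\|\nabla F\|=u$ outside $X^*$. A method that uses only $u$ produces the same points on $F$ as on $f$, although $F$ need not be convex or have a Lipschitz gradient.

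## 3. Proposed Method

### 3.1. Direction Selection

Fix an integer $N\ge1$, a length $R>0$ and numbers $\frac14\ge\theta_0\ge\dots\ge\theta_{N-1}>0$. Put $\sigma=R/\sqrt N$. The method keeps an iterate $x_k$ and an auxiliary point $v_k$, with $v_0=x_0$. It queries the oracle at a trial point between them:

$$z_k=(1-\theta_k)x_k+\theta_kv_k,\qquad g_k=g(z_k),\qquad u_k=u(z_k),\qquad q_k=u_k^T(v_k-z_k). \tag{5}$$

The vector $g_k$ appears only in the analysis. The update is

$$t_k=q_k+\sqrt{q_k^2+\sigma^2},\qquad v_{k+1}=v_k-t_ku_k,\qquad x_{k+1}=x_k+\alpha_k\theta_k(v_{k+1}-x_k), \tag{6}$$

where

$$\frac{\sigma^2}{\sigma^2+t_k^2}\le\alpha_k\le\min\Big\{1,\frac{\sigma^2}{t_k^2}\Big\}. \tag{7}$$

By construction $t_k>0$ and

$$t_k^2-2t_kq_k=\sigma^2. \tag{8}$$

Each $x_k$ lies in the convex hull of $v_0,\dots,v_k$. We normally take the upper value in (7), which gives two cases.

**Case I:** $q_k\le0$. The function is not increasing towards $v_k$ at the trial point. Then $t_k\le\sigma$, the auxiliary point moves a little, and the full step $\alpha_k=1$ is taken.

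**Case II:** $q_k>0$. The trial point has overshot. Then $v_k$ is moved slightly beyond its mirror image in the hyperplane through $z_k$ with normal $u_k$, and the step is shortened.

Define

$$\eta_k=\alpha_k\theta_k+\theta_{k+1}(1-\alpha_k\theta_k)\quad(k\le N-2),\qquad \eta_{N-1}=\alpha_{N-1}\theta_{N-1}.$$

If $k\le N-2$ and the upper value in (7) gives $\eta_k=\theta_k$, we take the lower value instead. The two values differ and $\eta_k$ is strictly increasing in $\alpha_k$, so this ensures $\eta_k\ne\theta_k$. The exception serves only the next lemma.

**Lemma 1.** *Put $z_N=x_N$ and $s_k=z_{k+1}-z_k$. Then $s_0=-\eta_0t_0u_0$, and for $0\le k\le N-2$,*

$$s_{k+1}=-\eta_{k+1}t_{k+1}u_{k+1}+\frac{(\eta_{k+1}-\theta_{k+1})(1-\alpha_k\theta_k)}{\eta_k-\theta_k}\,(s_k+\theta_kt_ku_k)\ \in\ \Omega_{k+1}. \tag{9}$$

**Proof.** Let $d_k=v_k-x_k$, so that $d_0=0$. By (5) and (6),

$$d_{k+1}=(1-\alpha_k\theta_k)(d_k-t_ku_k),\qquad s_k=\eta_k(d_k-t_ku_k)-\theta_kd_k.$$

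The second identity says that $s_k+\theta_kt_ku_k=(\eta_k-\theta_k)(d_k-t_ku_k)$. This expresses $d_{k+1}$ through $s_k$ and $u_k$. Substituting it into the formula for $s_{k+1}$ gives (9). $\square$

### 3.2. Description of the Algorithms

**Algorithm 1: Direction-only subspace iteration.**

- Step 1: Given $x_0$, $R$, $N$ and $\theta_0,\dots,\theta_{N-1}$, set $v_0=x_0$ and $\sigma=R/\sqrt N$.
- Step 2: For $k=0,\dots,N-1$, compute (5)–(7).
- Step 3: Return $x_N$.

The second algorithm adjusts $R$ and $N$ according to how far the auxiliary point travels. One execution of its Step 2, together with Steps 3 and 4 if they are reached, is called a *round*.

**Algorithm 2: Dynamically adjusted version.**

- Step 1: Given $x_0$ and any $R_0>0$, set $R=R_0$ and $\bar u=u(x_0)$. Double $R$ until $u(x_0-R\bar u)^T\bar u\le\frac12$. Set $\bar x=x_0$ and $N=800$.
- Step 2: Run Algorithm 1 from $\bar x$ with $R$, $N$ and $\theta_k\equiv200/N$. If $\|v_k-\bar x\|>3R$ for some $k\le N$, the round *fails*: discard the run, double $R$ and repeat Step 2. Otherwise the round *succeeds*, with output $x_N$.
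- Step 3: Let $d=x_N-\bar x$. If $u(x_N)^Td\le0$, set $\bar x:=x_N$. Otherwise start from $y^-=\bar x$ and $y^+=x_N$ and bisect. The midpoint $y$ replaces $y^-$ if $u(y)^Td\le0$, and replaces $y^+$ otherwise. Stop when $\|y^+-y^-\|\le R/N$, and set $\bar x:=y^-$.
- Step 4: If the preceding round failed, double $N$. Otherwise halve $R$. Go to Step 2.

The current output of Algorithm 2 is $\bar x$. Since $\|d\|\le3R$, a round uses at most $N+1+\lceil\log_2(3N)\rceil\le2N$ queries.

### 3.3. Convergence Analysis

Assumptions 1 and 2 hold throughout this subsection. The unknown gradient norm enters the analysis only through

$$w_k=t_k/\|g_k\|>0.$$

Lemma 2 shows that a small $w_k$ lowers the function value. Lemma 3 shows that a large $w_k$ brings $v_k$ closer to any sufficiently better point. The method never needs to know which occurred. Both proofs use the following consequence of (5):

$$u_k^T(z_k-x_k)=\frac{\theta_k}{1-\theta_k}\,q_k,\qquad 0<\frac{\theta_k}{1-\theta_k}\le\frac13. \tag{10}$$

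**Lemma 2.** *Every step of Algorithm 1 satisfies*

$$f(x_{k+1})\le f(x_k)-\frac{\theta_k\sigma^2}{3w_k}+\omega(\theta_k\sigma). \tag{11}$$

**Proof.** We omit the index $k$. Let $z'=z-\theta tu$, so that $x_{k+1}=(1-\alpha)x+\alpha z'$. By (3),

$$f(z')\le f(z)-\theta t\|g\|+\omega(\theta t).$$

Convexity gives $f(z)\le f(x)+g^T(z-x)$. With (10), it follows that

$$f(z')\le f(x)-\theta\|g\|\Big(t-\frac{q}{1-\theta}\Big)+\omega(\theta t).$$

We have $t-q\ge|q|$, and (8) gives $t-q=(t^2+\sigma^2)/(2t)$. Hence

$$t-\frac q{1-\theta}\ge(t-q)-\frac{|q|}3\ge\frac23(t-q)=\frac{t^2+\sigma^2}{3t}.$$

Convexity on the segment $[x,z']$ now gives

$$f(x_{k+1})\le f(x)-\alpha\,\frac{\theta(t^2+\sigma^2)}{3w}+\alpha\,\omega(\theta t).$$

The lower bound in (7) gives $\alpha(t^2+\sigma^2)\ge\sigma^2$. The upper bound in (7), together with (4), gives $\alpha\,\omega(\theta t)\le\omega(\theta\sigma)$. $\square$

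**Lemma 3.** *For every $x^*\in X^*$ and every $y\in\mathbb R^n$,*

$$\|v_{k+1}-x^*\|^2\le\|v_k-x^*\|^2+\sigma^2, \tag{12}$$

$$\|v_{k+1}-y\|^2\le\|v_k-y\|^2+\tfrac43\sigma^2-2w_k\big[f(x_k)-f(y)-\omega(\theta_k\|v_k-x_k\|)\big]. \tag{13}$$

**Proof.** Expanding the square, and using (8) and then convexity,

$$\|v_{k+1}-y\|^2=\|v_k-y\|^2+\sigma^2-2t_ku_k^T(z_k-y)\le\|v_k-y\|^2+\sigma^2-2w_k[f(z_k)-f(y)].$$

Taking $y=x^*$ gives (12). By (3) and (10),

$$f(z_k)\ge f(x_k)+\|g_k\|\frac{\theta_kq_k}{1-\theta_k}-\omega(\theta_k\|v_k-x_k\|).$$

By (8), $2t_kq_k\ge-\sigma^2$. The middle term, multiplied by $2w_k$, is therefore at least $-\sigma^2/3$. This proves (13). $\square$

The next lemma eliminates the $w_k$.

**Lemma 4.** *Suppose that $\|v_k-x_k\|\le\rho R$ for all $k<N$, where $\rho\ge1$. Fix $y\in\mathbb R^n$ and define*

$$e_k=(1+\rho^2)N\,\omega(\theta_k\sigma),\qquad \Gamma_i=\frac{\sigma^2\big(\sum_{k=i}^{N-1}\sqrt{\theta_k}\big)^2}{3\|v_i-y\|^2+4(N-i)\sigma^2}\quad(i<N),\qquad\Gamma_N=0.$$

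*Then*

$$f(x_N)-f(y)\le\max\Big\{\big(f(x_0)-f(y)+e_0\big)\exp(-\Gamma_0),\ \max_{1\le i\le N}2e_{i-1}\exp(-\Gamma_i)\Big\}. \tag{14}$$

**Proof.** Put

$$U_k=f(x_k)-f(y)+\sum_{j=k}^{N-1}\omega(\theta_j\sigma).$$

Then $U_N$ is the left side of (14), and (11) becomes

$$U_{k+1}\le U_k-\frac{\theta_k\sigma^2}{3w_k}. \tag{15}$$

The sum in $U_k$ is at most $N\omega(\theta_k\sigma)$. Since $R=\sqrt N\sigma$, (4) gives $\omega(\theta_k\|v_k-x_k\|)\le\rho^2N\omega(\theta_k\sigma)$. The bracket in (13) is thus at least $U_k-e_k$.

Let $i\in\{0,\dots,N\}$ be the smallest index such that $U_k\ge2e_k$ for all $k$ with $i\le k<N$. For these $k$ the bracket is at least $U_k/2>0$. Summing (13) gives

$$\sum_{k=i}^{N-1}w_kU_k\le\|v_i-y\|^2+\tfrac43(N-i)\sigma^2. \tag{16}$$

For the same $k$, (15) implies

$$U_{k+1}\le U_k\exp\Big(-\frac{\theta_k\sigma^2}{3w_kU_k}\Big).$$

By the Cauchy–Schwarz inequality and (16),

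$$\sum_{k=i}^{N-1}\frac{\theta_k\sigma^2}{3w_kU_k}\ge\Gamma_i.$$

Hence $U_N\le U_i\exp(-\Gamma_i)$. If $i=0$, then $U_0\le f(x_0)-f(y)+e_0$. If $i\ge1$, then (15) and the minimality of $i$ give $U_i\le U_{i-1}<2e_{i-1}$. $\square$

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $N\ge1$, and let $R>0$ satisfy $R\ge\mathrm{dist}(x_0,X^*)$. Run Algorithm 1 with*

$$\theta_k=\frac{16N}{(k+8\sqrt N)^2}. \tag{17}$$

*It makes $N$ direction queries, takes its steps in the subspaces (2), and returns a point with*

$$f(x_N)-f^*\le170\,N\,\omega\Big(\frac{16R}{N^{3/2}}\Big). \tag{18}$$

**Proof.** The subspace property is Lemma 1. Let $x^*$ be the minimizer nearest to $x_0$. By (12),

$$\|v_i-x^*\|^2\le R^2+i\sigma^2\le2R^2.$$

All $v_k$, and hence all $x_k$, lie within $\sqrt2R$ of $x^*$. Lemma 4 therefore applies with $y=x^*$ and $\rho=2\sqrt2$, so that $e_k=9N\omega(\theta_k\sigma)$. The denominator of $\Gamma_i$ is at most $7R^2$.

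Define $\theta_N$ by (17) as well, and put

$$\xi_i=\ln\frac{N+8\sqrt N}{i+8\sqrt N}\ge0.$$

Comparison with an integral gives $\sum_{k=i}^{N-1}\sqrt{\theta_k}\ge4\sqrt N\,\xi_i$. Hence

$$\Gamma_i\ge\tfrac{16}7\xi_i^2\ge4\xi_i-\tfrac74.$$

Since $\theta_i=\exp(2\xi_i)\theta_N$, it follows from (4) that

$$\omega(\theta_i\sigma)\exp(-\Gamma_i)\le\exp(7/4)\,\omega(\theta_N\sigma)\qquad(0\le i\le N). \tag{19}$$

It remains to bound the prefactors in (14). We have $\theta_0\sigma=R/(4\sqrt N)$, so (4) gives $f(x_0)-f^*\le\omega(R)\le16N\omega(\theta_0\sigma)$. Thus

$$f(x_0)-f^*+e_0\le25N\omega(\theta_0\sigma).$$

For $i\ge1$ we have $\theta_{i-1}\le(9/8)^2\theta_i$, so

$$2e_{i-1}\le18\,(9/8)^4N\omega(\theta_i\sigma)\le29N\omega(\theta_i\sigma).$$

Now (18) follows from (14), (19), $29\exp(7/4)<170$ and $\theta_N\le16/N$. $\square$

We turn to Algorithm 2. Put $\delta_0=f(x_0)-f^*$, which we assume to be positive.

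**Assumption 3.** Assumption 2 holds with $\omega(t)=Ht^{1+\nu}$ for some $0<\nu\le1$. Moreover, there are $D>0$ and $0\le\gamma\le1/(1+\nu)$ such that

$$\mathrm{dist}(x,X^*)\le D\Big(\frac{f(x)-f^*}{\delta_0}\Big)^{\gamma}\qquad\text{whenever }f^*<f(x)\le f(x_0). \tag{20}$$

The case $\gamma=0$ holds whenever the initial level set is bounded. The case $\gamma=1/2$ is quadratic growth.

Write $p=(1+3\nu)/2\in(\frac12,2]$ and $c_\nu=600\cdot200^{1+\nu}$, and define

$$G(x,R)=f(x)-\min_{\|y-x\|\le R}f(y),\qquad E(R,N)=600N\,\omega\Big(\frac{200R}{N^{3/2}}\Big)=c_\nu HR^{1+\nu}N^{-p}.$$

The local gap $G(x,R)$ is nondecreasing in $R$. Convexity gives $G(x,cR)\le c\,G(x,R)$ for $c\ge1$, and consequently

$$f(x)-f^*\le G(x,R)\max\{1,\mathrm{dist}(x,X^*)/R\}. \tag{21}$$

**Lemma 5.** *Under Assumptions 1 and 3, Algorithm 2 has the following properties.*

*(a) Step 1 ends, at the latest, when $R\ge2\,\mathrm{dist}(x_0,X^*)$.*

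*(b) A round can fail only if $R<\mathrm{dist}(\bar x,X^*)$.*

*(c) The value $f(\bar x)$ never increases.*

*(d) At the start of every round, $G(\bar x,R)\le E(R,N)$.*

**Proof.** (a) Let $z=x_0-R\bar u$ and $x^*\in X^*$. Convexity gives $u(z)^T(z-x^*)\ge0$, and so $R\,u(z)^T\bar u\le\|x_0-x^*\|$.

(b) If $\|\bar x-x^*\|\le R$ for some $x^*\in X^*$, then (12) gives $\|v_k-\bar x\|\le(1+\sqrt2)R<3R$ for all $k\le N$.

(c) Let $\bar x^+$ be the point selected in Step 3. Either it equals $\bar x$, or it lies on $[\bar x,x_N]$ and satisfies $u(\bar x^+)^Td\le0$. By convexity, $f(\bar x^+)\le f(\bar x)$.

For part (d) we also record that

$$f(\bar x^+)\le f(x_N)+\omega(R/N). \tag{22}$$

This is trivial if no bisection occurs. Otherwise $u(y^+)^Td>0$ at the final right endpoint. Convexity then gives $f(y^+)\le f(x_N)$, and (3) gives $f(y^-)\le f(y^+)+\omega(R/N)$.

(d) We argue by induction on the rounds. At the end of Step 1, put

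$$z=x_0-R\bar u,\qquad y=z-R\bar u+\tfrac R2u(z),\qquad \bar g=g(x_0).$$

The stopping test gives $u(z)^T(y-z)\ge0$. Hence

$$f(y)\ge f(z)\ge f(x_0)-R\|\bar g\|.$$

On the other hand, (3) gives

$$f(y)\le f(x_0)-\tfrac74R\|\bar g\|+\omega(\tfrac52R).$$

Therefore $G(x_0,R)\le R\|\bar g\|\le\frac{25}3\omega(R)$. By (4), $E(R,800)\ge37.5\,\omega(R)$, so (d) holds for the first round.

After a failed round,

$$G(\bar x,2R)\le2G(\bar x,R)\le2E(R,N)\le E(2R,N).$$

In a successful round, all $v_k$ and $x_k$, and also $\bar x^+$, lie within $3R$ of $\bar x$. Take any $y$ with $\|y-\bar x^+\|\le R$. Then $\|y-\bar x\|\le4R$, and so

$$f(\bar x)-f(y)\le4G(\bar x,R)\le4E(R,N).$$

Apply Lemma 4 with $\rho=6$. Here $e_k=\frac{37}{600}E(R,N)$ for all $k$, and $\Gamma_0\ge200/52>\ln32$. Hence

$$f(x_N)-f(y)\le\tfrac18E(R,N)+\tfrac{74}{600}E(R,N).$$

By (4), $\omega(R/N)\le N\omega(R/N^{3/2})\le E(R,N)/600$. With (22), this gives

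$$G(\bar x^+,R)\le\tfrac14E(R,N).$$

Halving $R$ or doubling $N$ divides $E$ by at most $4$ and does not increase $G$. Thus (d) holds for the next round. $\square$

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $0<\varepsilon<\delta_0$. Define*

$$\tau=1-(1+\nu)\gamma,\qquad K=\Big[\frac{HD^{1+\nu}}{\delta_0}\Big(\frac{\delta_0}{\varepsilon}\Big)^{\tau}\Big]^{\frac2{1+3\nu}},\qquad\Lambda=\min\Big\{\ln\frac{\delta_0}\varepsilon,\frac1\tau\Big\},$$

*with $1/0=\infty$. For every $R_0>0$, Algorithm 2 reaches and maintains $f(\bar x)-f^*\le\varepsilon$ after at most*

$$C\Big[K\Big(\frac1\nu+\Lambda\Big)+\Big|\ln\frac{R_0}D\Big|\Big] \tag{23}$$

*direction queries, where $C$ is an absolute constant.*

**Proof.** Below, $O(\cdot)$ hides absolute constants only. Put

$$R_\varepsilon=D(\varepsilon/\delta_0)^\gamma,\qquad N_\varepsilon=c_\nu^{1/p}K,$$

so that $E(R_\varepsilon,N_\varepsilon)=\varepsilon$. By (4) and (20), $\delta_0\le HD^{1+\nu}$. Hence

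$$K\ge(\delta_0/\varepsilon)^{\tau/2}\ge1,\qquad 800<N_\varepsilon=O(K). \tag{24}$$

Call a round *active* if it starts with $f(\bar x)-f^*>\varepsilon$. By Lemma 5(c), the active rounds come first, so it suffices to bound their cost and that of Step 1. For an active round, write

$$X=R/R_\varepsilon,\qquad Z=N/N_\varepsilon,\qquad W=(f(\bar x)-f^*)/\varepsilon\in(1,\delta_0/\varepsilon].$$

By (20), $\mathrm{dist}(\bar x,X^*)\le R_\varepsilon W^\gamma$. Lemma 5(d) and (21) then give

$$W\le X^\nu Z^{-p}\max\{X,W^\gamma\}. \tag{25}$$

*Failed rounds.* If an active round fails, then $X<W^\gamma$ by Lemma 5(b). Inequality (25) then gives $W^\tau Z^p<1$. Consequently,

$$Z<1,\qquad \ln X<\ln W\le\min\Big\{\ln\frac{\delta_0}\varepsilon,\ \frac p\tau\ln\frac1Z\Big\}. \tag{26}$$

Initially $Z<1$, and $N$ is doubled only in the round after a failure. So every active round has $Z<2$.

*Lower bound on the radius.* If $X<1$, then (25) gives $1\le W^{1-\gamma}\le X^\nu Z^{-p}$. With $\ell=\ln(2/Z)>0$, every active round therefore satisfies

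$$\ln X\ge-\frac{2\ell}\nu. \tag{27}$$

*Upper bound on the radius.* Call the active rounds with a common value of $N$ a *stage*. A complete stage consists of a possibly empty run of successes, each halving $R$, then a run of failures, each doubling $R$, and then one success. The last stage may be cut short. In particular, a stage uses each value of $R$ at most twice.

Each radius in a stage is either at most the first radius of that stage, or twice the radius of the preceding failed round. For every stage except the first, the first radius is itself twice that of a failed round with parameter $Z/2$. By (26),

$$\ln X\le\ln2+(1+2\ell)\Lambda \tag{28}$$

for all active rounds, except possibly for some rounds with $X>1$ in the initial descending run of the first stage.

*Counting.* By (27) and (28), a stage contains $O((1+\ell)(1/\nu+\Lambda))$ non-exceptional rounds. Each costs at most $2N=2ZN_\varepsilon$ queries. The values of $Z$ form a geometric sequence with ratio $2$ and stay below $2$, so

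$$\sum Z\big(1+\ln(2/Z)\big)=O(1).$$

These rounds therefore cost $O(K(1/\nu+\Lambda))$ in total.

By Lemma 5(a), Step 1 costs $O(1+|\ln(R_0/D)|)$ queries and ends with $R\le\max\{R_0,4D\}$. The exceptional rounds have $N=800$, $R>R_\varepsilon$ and successively halved radii. They cost

$$O\big(1+|\ln(R_0/D)|+\ln(\delta_0/\varepsilon)\big).$$

Finally, (24) gives $K\ge\max\{1,\frac\tau2\ln(\delta_0/\varepsilon)\}$, and hence $\ln(\delta_0/\varepsilon)\le2K\Lambda$. This proves (23). $\square$

**Corollary 1.** *Let $f$ be convex with an $L$-Lipschitz gradient and a minimizer, and let $0<\varepsilon<\delta_0$. Run Algorithm 2 on $f$, or on any transform $h\circ f$ as in Section 2.*

*(a) If the level set $\{f\le f(x_0)\}$ lies within distance $D$ of $X^*$, then $f(\bar x)-f^*\le\varepsilon$ after*

$$O\Big(\sqrt{LD^2/\varepsilon}+|\ln(R_0/D)|\Big)\quad\text{queries.}$$

*(b) Suppose that $f(x)-f^*\ge\frac\mu2\mathrm{dist}(x,X^*)^2$ on that level set, as holds when $f$ is $\mu$-strongly convex. Put $D=\sqrt{2\delta_0/\mu}$. Then $f(\bar x)-f^*\le\varepsilon$ after*

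$$O\Big(\sqrt{L/\mu}\,\big(1+\ln(\delta_0/\varepsilon)\big)+|\ln(R_0/D)|\Big)\quad\text{queries.}$$

**Proof.** Apply Theorem 2 with $\nu=1$ and $H=L/2$. Take $\gamma=0$ in (a), and $\gamma=1/2$ in (b), where $K=\sqrt{L/\mu}$. $\square$

## 4. Application to Image Restoration

The restoration model in [4] has the form

$$f(x)=\|Ax-b\|^2+\lambda\|Yx\|_1, \tag{29}$$

where $A$ is a blur matrix, $Y\in\mathbb R^{m\times n}$ and $\lambda>0$. We assume $\ker A\cap\ker Y=\{0\}$, so that the level sets are compact.

This function is not differentiable, and the convergence theorems of [4] do not cover it. Its second term is $M$-Lipschitz with $M=\lambda\sqrt m\,\|Y\|$, so Assumption 2 holds with $\omega(t)=\|A\|^2t^2+2Mt$. If $R\ge\mathrm{dist}(x_0,X^*)$, Theorem 1 gives

$$f(x_N)-f^*=O\Big(\frac{\|A\|^2R^2}{N^2}+\frac{MR}{\sqrt N}\Big)$$

for a method in the subspace (2), without smoothing.

Now replace each $|t|$ in (29) by $\sqrt{t^2+\kappa^2}$ with $\kappa>0$. The gradient becomes Lipschitz with $L=2\|A\|^2+\lambda\|Y\|^2/\kappa$. The Hessian is continuous and positive definite, so it is at least $\mu I$ on the initial level set for some $\mu>0$. Corollary 1(b) gives the accelerated linear rate without any estimate of $\mu$.

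The same iterates arise from $\ln f$, or from the negative unnormalized posterior density $-\exp(-f/T)$ for any $T>0$. These objectives are in general nonconvex.

## 5. Conclusions and Discussion

We have shown that the three coefficients of a step in $\mathrm{Span}\{g_{k+1},s_k,g_k\}$ can be chosen from gradient directions alone, with the optimal worst-case order on convex functions. The gradient norm occurs in one inequality, (11), and its reciprocal in another, (13). The Cauchy–Schwarz inequality then removes it. Because the method sees only the normals of the level sets, its guarantees hold simultaneously for every convex function that has those level sets and satisfies our assumptions.

The results have the following limits.

- Theorem 1 needs the budget $N$ and a distance bound $R$.
- Theorem 2 needs neither, but it uses restarts, excludes $\nu=0$, and measures distances over the whole initial level set.
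- The directions must be exact.
- General quasiconvex functions are not covered, only increasing transforms of convex ones.
- The constants have not been optimized, and we make no claim about practical speed.

It remains open whether the restarts can be removed and how much angular error in the directions can be tolerated.
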